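# Stepsizes, Momentum and Strong Convergence of the Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient-projection algorithm (GPA) may converge weakly without converging in norm. We ask whether, for a given problem, this depends on the parameters of the algorithm. For a solvable convex problem with an $L$-Lipschitz gradient in a Hilbert space, we prove that norm convergence from every initial guess holds either for all stepsizes in $]0,2/L[$ or for none. It is equivalent to the same property of the gradient flow, of any relaxed GPA with $\sup_n(\alpha_n+\gamma_nL/2)<2$ and $\sum_n\alpha_n\gamma_n=\infty$, and of the accelerated GPA with stepsize at most $1/L$ and Chambolle–Dossal parameter $a>2$. For a single initial guess, the stepsizes giving norm convergence form a relatively closed subset of $]0,2/L[$, and every such subset occurs. The equivalence does not extend to the classical FISTA: we construct a problem on which all the methods above converge in norm from every initial guess, while FISTA does not.

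**Keywords** Gradient-projection algorithm · Strong convergence · Stepsize · Relaxation · Gradient flow · FISTA

## 1 Introduction

The gradient-projection algorithm (GPA) minimizes a smooth convex function $f$ over a closed convex subset $C$ of a Hilbert space by alternating a gradient step with the projection onto $C$. If $\nabla f$ is $L$-Lipschitz and a minimizer exists, the iterates converge weakly for every stepsize in $]0,2/L[$; see [1, 2]. Xu [2] derived this from the theory of averaged mappings and extended it to relaxed iterations. He also observed [2, Example 5.1] that Hundal's alternating projections [3] form a GPA sequence which does not converge in norm.

That observation concerns the single stepsize $1/L$, whereas the convergence theorems of [2] allow a continuum of stepsizes and relaxation parameters. This suggests the following question. *On a given problem, can a change of parameters create or destroy norm convergence?*

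Counterexamples to norm convergence have been found method by method. They are due to Baillon [4] for the gradient flow, and to Güler [5] and Bauschke, Matoušková and Reich [6] for the proximal point algorithm. The accelerated method FISTA [7] was recently shown to converge weakly [8, 9], which was known earlier for the variant of Chambolle and Dossal [10]. Bauschke and Tung [11] then gave a problem on which norm convergence fails for all nonnegative momentum coefficients, zero included. On the other hand, FISTA converges in norm on affinely constrained convex quadratic problems [12], as does the GPA. None of these results tells whether two methods can disagree on the same problem.

Our answer has three parts. First, norm convergence *from every initial guess* does not depend on the stepsizes, the relaxation or the momentum, as long as they satisfy conditions (4) and (6) below. Second, from a *fixed* initial guess it does depend on the stepsize, and the possible sets of successful constant stepsizes are exactly the relatively closed subsets of $]0,2/L[$. Third, the momentum of the classical FISTA, which is the limiting case of (6), can destroy norm convergence on a problem where the GPA always has it.

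For the first part we compare each method with the gradient flow. Transferring convergence in this way is the idea behind almost-orbits [13]. It was used in [5] and is surveyed in [14], but the comparisons of this kind known to us assume square-summable stepsizes. To remove that assumption we adapt the error estimate of Nochetto, Savaré and Verdi [15] for the implicit Euler scheme, which is uniform in time. For momentum methods we combine the energy estimates of [10, 16, 17] with a flow that is run at two different speeds. A different link between acceleration and a rescaled gradient flow is studied in [18].

Section 2 fixes the algorithms, and Sect. 3 contains the transfer principle. Stepsizes and relaxation are treated in Sect. 4, a fixed initial guess in Sect. 5, and momentum in Sect. 6. Section 7 summarizes the results and states a question that we leave open.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\to\mathbb R$ be convex and differentiable, with $\nabla f$ $L$-Lipschitz on $H$ for some $L>0$. We study the problem

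$$\underset{x\in C}{\text{minimize}}\ f(x), \tag{1}$$

and assume throughout that its solution set $S$ is nonempty. Put $\Phi:=f-\min_Cf$ on $C$ and $\Phi:=+\infty$ outside $C$. Then $\partial\Phi=\nabla f+N_C$, where $N_C$ is the normal cone.

The GPA with constant stepsize $\gamma\in\,]0,2/L[$ is

$$x_{n+1}=\mathrm{Proj}_C(x_n-\gamma\nabla f(x_n)). \tag{2}$$

It is a special case of the relaxed GPA

$$y_n=\mathrm{Proj}_C(x_n-\gamma_n\nabla f(x_n)),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n, \tag{3}$$

for which we require that, for some $\delta>0$ and all $n$,

$$\gamma_n>0,\qquad \alpha_n\ge0,\qquad \alpha_n+\frac{\gamma_nL}{2}\le2-\delta,\qquad \sum_{n=0}^\infty\alpha_n\gamma_n=\infty. \tag{4}$$

Apart from finitely many initial terms, the parameters in [2, Theorems 4.1–4.3] satisfy (4). The bound $2-\gamma_nL/2$ on the relaxation is the one in [19].

The accelerated GPA starts from $z_0=x_0\in C$, uses numbers $t_n\ge1$, and reads

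$$y_n=\Big(1-\frac1{t_n}\Big)x_n+\frac{z_n}{t_n},\qquad x_{n+1}=\mathrm{Proj}_C(y_n-\gamma\nabla f(y_n)),\qquad z_{n+1}=x_n+t_n(x_{n+1}-x_n). \tag{5}$$

Eliminating $z_n$ gives the familiar form $y_{n+1}=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n)$. We consider the condition

$$0<\gamma\le\frac1L,\qquad t_0=1,\qquad 0\le t_{n+1}^2-t_n^2\le c\,t_{n+1}\quad\text{for all $n$ and some } c\in[0,1[. \tag{6}$$

The Chambolle–Dossal choice $t_n=(n+a)/a$ with $a>2$ satisfies (6) with $c=2/a$. The classical FISTA has $t_0=1$ and $t_{n+1}^2-t_n^2=t_{n+1}$. Like the choice $a=2$, it corresponds to the excluded value $c=1$ and has $t_n/n\to1/2$.

**Definition 2.1** A *method* is one of these algorithms with its parameters fixed. Its *orbits* are the sequences $\{x_n\}$ that it generates from initial guesses $x_0\in C$. The method is *strongly convergent for* (1) if all its orbits converge in norm.

We shall use three standard inequalities. Let $x\in H$, $w\in C$, $\gamma>0$ and $y=\mathrm{Proj}_C(x-\gamma\nabla f(x))$. The descent lemma, convexity and the variational inequality of the projection give

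$$\Phi(y)\le\Phi(w)+\frac1\gamma\langle x-y,y-w\rangle+\frac L2\|x-y\|^2. \tag{7}$$

If $\gamma\le1/L$, this implies

$$2\gamma\Phi(y)+\|y-w\|^2\le2\gamma\Phi(w)+\|x-w\|^2. \tag{8}$$

Finally, by the Baillon–Haddad theorem [20],

$$\langle\nabla f(x)-\nabla f(w),x-w\rangle\ge\frac1L\|\nabla f(x)-\nabla f(w)\|^2. \tag{9}$$

## 3 Gradient Flows and Tracking

**Proposition 3.1** ([21, 22]) *For every $u_0\in C$ there is a unique locally absolutely continuous $u:[0,\infty[\,\to C$ with $u(0)=u_0$ and $-\dot u\in\partial\Phi(u)$ almost everywhere. It satisfies*

$$\int_s^\tau\|\dot u\|^2=\Phi(u(s))-\Phi(u(\tau)),\qquad 0\le s\le\tau, \tag{10}$$

*and $u(\tau)$ converges weakly to a point of $S$ as $\tau\to\infty$.*

We call such a function a *trajectory*. The *flow is strongly convergent* if all trajectories converge in norm.

For $w\in C$, the subgradient inequality gives $\frac{d}{d\tau}\|u-w\|^2\le2\Phi(w)-2\Phi(u)$. In particular, $\|u(\tau)-p\|$ is nonincreasing for $p\in S$, the integral $\int_0^\infty\Phi(u)$ is finite, and $\Phi(u(\tau))$ decreases to $0$. For $s\le\tau$ we also obtain

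$$\|u(\tau)-w\|^2\le\|u(s)-w\|^2+2(\tau-s)\big(\Phi(w)-\Phi(u(\tau))\big). \tag{11}$$

By (10) and the Cauchy–Schwarz inequality,

$$\|u(\tau)-u(s)\|^2\le(\tau-s)\big(\Phi(u(s))-\Phi(u(\tau))\big). \tag{12}$$

**Definition 3.1** A sequence $\{x_n\}$ and a trajectory $u$ are *$\varepsilon$-close* if $\limsup_n\|x_n-u(\tau_n)\|\le\varepsilon$ for some $\tau_n\to\infty$. A method *tracks the flow* if, for every $\varepsilon>0$,

(T1) each orbit is $\varepsilon$-close to some trajectory;

(T2) each trajectory is $\varepsilon$-close to some orbit.

**Lemma 3.1** *A method which tracks the flow is strongly convergent iff the flow is.*

*Proof* If all trajectories converge in norm, then (T1) shows that every orbit is a Cauchy sequence.

Conversely, suppose that all orbits converge in norm. Let $u$ be a trajectory with weak limit $p\in S$, and let $\varepsilon>0$. By (T2), there are $x\in H$ and $\tau_n\to\infty$ with $\limsup_n\|x-u(\tau_n)\|\le\varepsilon$. Weak lower semicontinuity of the norm gives $\|x-p\|\le\varepsilon$. Hence the nonincreasing function $\|u(\tau)-p\|$ has limit at most $2\varepsilon$, and $\varepsilon$ is arbitrary. □

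## 4 The Relaxed Gradient-Projection Algorithm

**Theorem 4.1** *Assume (4). Then the relaxed GPA (3) tracks the flow, and so it is strongly convergent for (1) iff the flow is. In particular, if (3) is strongly convergent for one choice of parameters satisfying (4), then it is strongly convergent for all of them.*

The proof rests on an estimate which is uniform in $n$. Write

$$v_n:=\frac{x_n-y_n}{\gamma_n},\qquad h_n:=\alpha_n\gamma_n,\qquad \tau_n:=\sum_{k<n}h_k,\qquad \bar\gamma:=\sup_n\gamma_n\le\frac4L.$$

Thus $x_{n+1}=x_n-h_nv_n$.

**Lemma 4.1** *Assume (4), and let $\{x_n\}$ be generated by (3) from any $x_0\in H$. For every trajectory $u$, every $p\in S$ and all $n$,*

$$\|x_n-u(\tau_n)\|^2\le\|x_0-u(0)\|^2+\frac{\bar\gamma}{\delta}\,\Phi(u(0)), \tag{13}$$

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\delta\gamma_nh_n\|v_n\|^2. \tag{14}$$

*Proof* We have $v_n-\nabla f(x_n)\in N_C(y_n)$. Let $w\in C$ and $g\in\partial\Phi(w)$, and put $D:=\nabla f(x_n)-\nabla f(w)$. Monotonicity of $N_C$ and (9) give

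$$\langle v_n-g,y_n-w\rangle\ge\langle D,y_n-w\rangle\ge\frac1L\|D\|^2-\gamma_n\|D\|\|v_n\|\ge-\frac L4\gamma_n^2\|v_n\|^2. \tag{15}$$

Interpolate the iterates by

$$x(\tau_n+\theta):=x_n-\theta v_n=y_n+(\gamma_n-\theta)v_n,\qquad 0\le\theta\le h_n.$$

Apply (15) with $w=u(\tau)$ and $g=-\dot u(\tau)$. For almost every $\tau=\tau_n+\theta$ we get

$$\frac{d}{d\tau}\|x-u\|^2=-2\langle v_n-g,x-u\rangle\le\Big(\frac L2\gamma_n^2-2(\gamma_n-\theta)\Big)\|v_n\|^2+2(\gamma_n-\theta)\langle g,v_n\rangle.$$

The integral of the first term on the right over $0\le\theta\le h_n$ is

$$\gamma_nh_n\Big(\frac{\gamma_nL}2-2+\alpha_n\Big)\|v_n\|^2\le-\delta\gamma_nh_n\|v_n\|^2.$$

For the constant trajectory $u\equiv p$, the second term vanishes and (14) follows. In general, $|\gamma_n-\theta|\le\gamma_n$ because $\alpha_n\le2$, so the second term is at most $\delta\gamma_n\|v_n\|^2+\gamma_n\|g\|^2/\delta$. Therefore

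$$\|x_{n+1}-u(\tau_{n+1})\|^2\le\|x_n-u(\tau_n)\|^2+\frac{\bar\gamma}\delta\int_{\tau_n}^{\tau_{n+1}}\|\dot u\|^2.$$

Summing and using (10), we obtain (13). □

*Proof of Theorem 4.1* Note that $\tau_n\to\infty$. Given a trajectory $u$, start the method at $x_0=u(T)$ and apply (13) to $u(T+\cdot)$. Since $\Phi(u(T))\to0$ as $T\to\infty$, this proves (T2).

To prove (T1), take an orbit $\{x_n\}$ and $p\in S$. By (14), $\sum_n\gamma_nh_n\|v_n\|^2<\infty$, and hence $\sum_nh_n\|x_n-y_n\|^2<\infty$. Since $\gamma_nL\le4$, inequality (7) gives $\Phi(y_n)\le\langle v_n,x_n-p\rangle+\gamma_n\|v_n\|^2$. Expanding $\|x_{n+1}-p\|^2$ and using $h_n\le2\gamma_n$, we find

$$2h_n\Phi(y_n)\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+4\gamma_nh_n\|v_n\|^2.$$

So $\sum_nh_n\Phi(y_n)<\infty$ as well. Since $\sum_nh_n=\infty$,

$$\liminf_{n\to\infty}\big(\|x_n-y_n\|^2+\Phi(y_n)\big)=0. \tag{16}$$

Apply (13) to the tail $\{x_n\}_{n\ge N}$ and the trajectory starting at $y_N$. By (16), a suitable choice of $N$ makes the right-hand side as small as we wish. This proves (T1), and Lemma 3.1 gives the remaining assertions. □

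*Remark 4.1* It follows that the problem in [2, Example 5.1] is a counterexample to strong convergence for all parameters satisfying (4), and for the flow. No detail of Hundal's construction is needed for this conclusion.

## 5 Strong Convergence from a Fixed Initial Guess

For $x_0\in C$, let $\Gamma(x_0)$ be the set of stepsizes $\gamma\in\,]0,2/L[$ for which the GPA (2), started at $x_0$, converges in norm. We now determine which sets arise in this way. Rescaling $f$ reduces the question to $L=1$.

**Theorem 5.1**

(i) *The set $\Gamma(x_0)$ is relatively closed in $]0,2/L[$.*

(ii) *Let $F$ be any relatively closed subset of $]0,2[$. Then there are a problem (1) in a separable Hilbert space, with $L=1$ and a unique solution, and a point $x_0\in C$ such that $\Gamma(x_0)=F$.*

For (ii) we need Hundal's example in the following form.

**Lemma 5.1** ([3]; see also [11, Theorem 5.1] with zero momentum) *There are a closed convex cone $K\subset\ell^2$ and a unit vector $e$ such that $K\cap e^\perp=\{0\}$, $\langle y,y'\rangle\ge0$ for all $y,y'\in K$, and $\{(\mathrm{Proj}_K\mathrm{Proj}_{e^\perp})^ny\}$ fails to converge in norm for some $y\in K$.*

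The sign property holds because, in both references, the generators of the cone have nonnegative inner products.

*Proof of Theorem 5.1* (i) Denote the iterates by $x_n(\gamma)$. By (14), the limit $d(\gamma):=\lim_n\operatorname{dist}(x_n(\gamma),S)$ exists, and $\|x_{n+k}(\gamma)-x_n(\gamma)\|\le2\operatorname{dist}(x_n(\gamma),S)$. By (16), $\liminf_n\Phi(x_n(\gamma))=0$, so a norm limit must lie in $S$. Hence $\Gamma(x_0)$ is the zero set of $d$, and it suffices to show that $d$ is continuous.

Fix $\gamma$ and $N$. Let $u$ be the trajectory starting at $x_N(\gamma)$, and put $d_u:=\lim_{\tau\to\infty}\operatorname{dist}(u(\tau),S)$. For every $\gamma'\in\,]0,2/L[$, including $\gamma'=\gamma$, inequality (13) gives

$$|d(\gamma')-d_u|^2\le\|x_N(\gamma')-x_N(\gamma)\|^2+\frac{2\gamma'}{2-\gamma'L}\Phi(x_N(\gamma)).$$

Since $x_N(\cdot)$ is continuous,

$$\limsup_{\gamma'\to\gamma}|d(\gamma')-d(\gamma)|^2\le\frac{8\gamma}{2-\gamma L}\Phi(x_N(\gamma)).$$

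The infimum of the right-hand side over $N$ is zero.

(ii) We couple Hundal's problem to a planar quadratic whose orbits reveal the stepsize. The coupling will act exactly when $\gamma\notin F$.

(1°) *The infinite-dimensional part.* The alternating projections of Lemma 5.1 are the GPA with stepsize $1$ for

$$\underset{y\in K}{\text{minimize}}\ \tfrac12\langle e,y\rangle^2, \tag{17}$$

whose only solution is $0$. By Theorem 4.1, some trajectory $u$ of (17) does not converge in norm. Positive multiples of trajectories of (17) are again trajectories, so we may assume that $q:=u(0)$ is a unit vector. Since $\|u(\tau)\|$ is nonincreasing, $r:=\inf_\tau\|u(\tau)\|>0$. Fix $\varepsilon\in\,]0,1/2]$ with $121\varepsilon^2+2\varepsilon\le r^2/4$.

(2°) *The planar part.* For $\gamma\in\,]0,2[$, put

$$\omega(\gamma):=\frac{\ln(1-\gamma/2)}{\ln(1-\gamma/4)}>1.$$

By strict convexity, the only positive roots of $s^{\omega(\gamma)}=2s-1$ are $1$ and $1-\gamma/4$. Thus $\omega$ is injective and, being continuous, maps open sets to open sets. Therefore

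$$U:=\Big\{(\xi',\xi'')\in\,]0,1[\,\times\,]\tfrac12,1[\ :\ \frac{\ln\xi'}{\ln\xi''}\in\omega\big(]0,2[\,\setminus F\big)\Big\}$$

is open in $\mathbb R^2$. Choose a smooth function $\rho\ge0$ on $\mathbb R^2$ which is positive exactly on $U$ and satisfies $\|\nabla\rho\|\le1/8$ and $\|\nabla^2\rho\|\le1/8$. A series of small multiples of bump functions will do.

(3°) *The problem.* Let $A:=\operatorname{diag}(1/2,1/4)$ and $\chi(s):=\max_{0\le\lambda\le1}(\lambda s-2\lambda^2)$, so that $\chi'(s)=\min\{s_+/4,1\}$. On $H:=\mathbb R^2\times\ell^2$, define

$$f(\xi,y):=\tfrac12\langle A\xi,\xi\rangle+\chi\big(\rho(\xi)-\langle q,y\rangle\big)+\tfrac\varepsilon2\langle e,y\rangle^2,\qquad C:=\mathbb R^2\times K.$$

For each $\lambda\in[0,1]$, the function $\frac12\langle A\xi,\xi\rangle+\lambda\rho(\xi)$ is convex. Hence $f$ is a maximum of convex functions. Its gradient is Lipschitz with constant at most $\frac12+\frac14\cdot\frac{65}{64}+\frac18<1$, and its only minimizer on $C$ is the origin.

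Start at $\xi_0=(1,1)$, $y_0=0$. With $k_n:=\gamma\chi'(\rho(\xi_n)-\langle q,y_n\rangle)\in[0,\gamma]$, the GPA reads

$$\xi_{n+1}=(I-\gamma A)\xi_n-k_n\nabla\rho(\xi_n),\qquad y_{n+1}=\mathrm{Proj}_K\big(y_n-\gamma\varepsilon\langle e,y_n\rangle e+k_nq\big). \tag{18}$$

Since $\langle q,y_n\rangle\ge0$, we have $k_n=0$ whenever $\xi_n\notin U$.

(4°) *Let $\gamma\in F$.* None of the points $((1-\gamma/2)^n,(1-\gamma/4)^n)$ lies in $U$. By induction, $\xi_n$ equals this point and $y_n=0$. So the orbit converges in norm.

(5°) *Let $\gamma\notin F$.* Now $k_0=0$, $y_1=0$ and $\xi_1\in U$, whence $k_1>0$. Since $\nabla\rho(0)=0$, we have $\|\nabla\rho(\xi)\|\le\|\xi\|/8$, and (18) gives $\|\xi_{n+1}\|\le(1-\gamma/8)\|\xi_n\|$. Put $N:=\lceil9/\gamma\rceil$, so that $N\ge5$ and $N\gamma\le11$. For $n\ge N$ we get $\|\xi_n\|\le\sqrt2\exp(-9/8)<1/2$, and hence $k_n=0$.

Let $\kappa_n:=\sum_{i<n}k_i$, so that $\kappa_N>0$. The points $0$ and $\kappa_{n+1}q$ lie in $K$, and $\mathrm{Proj}_K$ is nonexpansive. So (18) implies

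$$\|y_n\|\le\kappa_n,\qquad \|y_{n+1}-\kappa_{n+1}q\|\le\|y_n-\kappa_nq\|+\gamma\varepsilon\kappa_n.$$

Consequently, $\|y_N/\kappa_N-q\|\le11\varepsilon$. The sequence $\{y_{N+m}/\kappa_N\}_{m\ge0}$ is a GPA orbit for (17) with stepsize $\gamma\varepsilon\le1$. By (13) with $\delta=1/2$,

$$\|y_{N+m}/\kappa_N-u(m\gamma\varepsilon)\|^2\le121\varepsilon^2+2\varepsilon\le r^2/4.$$

Thus $\|y_n\|\ge\kappa_Nr/2$ for all $n\ge N$, and $\gamma\notin\Gamma(x_0)$. □

*Remark 5.1* From a given initial guess, norm convergence can therefore hold for exactly one stepsize, or exactly on a Cantor set. It can never fail for exactly one stepsize.

## 6 Acceleration and FISTA

We first extend Theorem 4.1 to methods with momentum.

**Theorem 6.1** *Assume (6). Then the accelerated GPA (5) tracks the flow. Consequently, it is strongly convergent for (1) iff the GPA (2) is.*

*Proof* Condition (6) implies $t_n\le t_{n+1}\le t_n+1$. Hence $t_{n+1}\le2t_n$ and $\sum_n1/t_n=\infty$. For an orbit of (5), put

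$$h_n:=\gamma t_n,\qquad \phi_n:=\Phi(x_n),\qquad r_n:=\|z_n-x_n\|,$$

$$P_n:=2\gamma(t_n^2-ct_n)\phi_n,\qquad Q_n:=(1+1/t_n)r_n^2+P_n.$$

Note that $P_n\ge2(1-c)\gamma t_n^2\phi_n$ and $P_{n+1}\le2\gamma t_n^2\phi_{n+1}$.

(1°) *Energy estimates* (cf. [10, 16, 17]). Let $w\in C$. Apply (8) at $x=y_n$ with the comparison point $(1-1/t_n)x_n+w/t_n$, multiply by $t_n^2$, and use the convexity of $\Phi$. The result is

$$\|z_{n+1}-w\|^2+P_{n+1}\le\|z_n-w\|^2+P_n-2(1-c)h_n\phi_n+2h_n\Phi(w). \tag{19}$$

With the comparison point $x_n$, inequality (8) gives

$$\|z_{n+1}-x_n\|^2+P_{n+1}\le r_n^2+2\gamma t_n^2\phi_n.$$

Since $r_{n+1}=(1-1/t_n)\|z_{n+1}-x_n\|$ and $(1+1/t_{n+1})(1-1/t_n)^2\le1$, we obtain

$$Q_{n+1}\le Q_n-r_n^2/t_n+2ch_n\phi_n. \tag{20}$$

Taking $w\in S$ in (19) and then using (20), we see that

$$\sum_nh_n\phi_n<\infty,\qquad \sum_nr_n^2/t_n<\infty, \tag{21}$$

and that $\{Q_n\}$ converges. By (21), $\sum_nQ_n/t_n<\infty$, so $Q_n\to0$. Thus $r_n$, $P_n$ and $t_n^2\phi_n$ all tend to zero.

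(2°) *Comparison with a trajectory run at speed $\lambda$.* Fix a trajectory $u$, an index $N$ and $\lambda>0$. For $n\ge N$, put

$$u_n:=u\Big(\lambda\sum_{k=N}^{n-1}h_k\Big),\qquad \psi_n:=\Phi(u_n),\qquad V_n:=\|z_n-u_n\|^2+P_n+\gamma t_n^2\psi_n.$$

Using (11) with $w=x_n$, Young's inequality and (12), we get

$$\begin{aligned}
\|z_n-u_{n+1}\|^2-\|z_n-u_n\|^2
&=\|x_n-u_{n+1}\|^2-\|x_n-u_n\|^2-2\langle u_{n+1}-u_n,z_n-x_n\rangle\\
&\le2\lambda h_n(\phi_n-\psi_{n+1})+\frac{\lambda r_n^2}{t_n}+\frac{t_n}\lambda\|u_{n+1}-u_n\|^2\\
&\le2\lambda h_n(\phi_n-\psi_{n+1})+\frac{\lambda r_n^2}{t_n}+\gamma t_n^2(\psi_n-\psi_{n+1}).
\end{aligned}$$

Add (19) with $w=u_{n+1}$, and use $\gamma(t_{n+1}^2-t_n^2)\le2h_n$. This yields

$$V_{n+1}\le V_n+2(\lambda+c-1)h_n\phi_n+\frac{\lambda r_n^2}{t_n}+2(2-\lambda)h_n\psi_{n+1}. \tag{22}$$

We use (22) twice. A fast trajectory leaves only error terms that come from the orbit, and a slow one leaves only those that come from the trajectory.

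(3°) *Proof of* (T1). Given an orbit, take $\lambda=2$ and $u(0)=x_N$. For $n\ge N$, inequality (22) gives

$$\|z_n-u_n\|^2\le r_N^2+P_N+\gamma t_N^2\phi_N+\sum_{k\ge N}\big(4h_k\phi_k+2r_k^2/t_k\big).$$

By (1°), the right-hand side tends to zero as $N\to\infty$. Since $\|x_n-z_n\|\to0$, (T1) follows.

(4°) *Proof of* (T2). Given a trajectory $u$, take $N=0$, $x_0=u(0)$ and $\lambda=(1-c)/2$. Then $\lambda+c-1+\lambda c\le0$. Adding $\lambda$ times (20) to (22), we get

$$V_{n+1}+\lambda Q_{n+1}\le V_n+\lambda Q_n+4h_n\psi_{n+1}.$$

Here $V_0+\lambda Q_0\le4\gamma\Phi(u(0))$. Moreover, $\lambda\sum_nh_n\psi_{n+1}\le\int_0^\infty\Phi(u)$, because $\Phi(u)$ is nonincreasing. Therefore, for all $n$,

$$\|z_n-u_n\|^2+\lambda\|z_n-x_n\|^2\le4\gamma\Phi(u(0))+\frac4\lambda\int_0^\infty\Phi(u).$$

If $u$ is replaced by $u(T+\cdot)$, the right-hand side tends to zero as $T\to\infty$. This proves (T2). Lemma 3.1 and Theorem 4.1 complete the proof. □

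The next theorem shows that the restriction $c<1$ cannot be dropped. It applies both to the classical FISTA and to $t_n=(n+2)/2$.

**Theorem 6.2** *Fix $\gamma\in\,]0,1]$ and numbers $t_n\ge1$ with $t_n/n\to1/2$. There is a solvable problem (1), with $H=C=\ell^2$ and $L=1$, such that*

(i) *the flow, every method (3) satisfying (4), and every method (5) satisfying (6) are strongly convergent;*

(ii) *the method (5) with the given $\gamma$ and $\{t_n\}$ has an orbit which does not converge in norm.*

The objective will penalize each pair of neighboring coordinates that is out of increasing order. The GPA levels such a pair, so a peak spreads out and disappears. Critical momentum overshoots by just enough to interchange the two coordinates, so the peak travels to infinity almost intact.

*Proof* Write $x=(x(1),x(2),\dots)$, and let $e_1,e_2,\dots$ be the standard basis. For $b>0$, define the convex function $\chi_b$ by $\chi_b(0)=0$ and $\chi_b'(s)=\min\{bs_+,b^4\}$. It vanishes for $s\le0$ and has slope $b^4$ for $s\ge b^3$. With numbers $0<b_j\le2^{-j-1}$ to be chosen, let

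$$f(x):=\sum_{j=1}^\infty\chi_{b_j}\big(x(j)-x(j+1)\big). \tag{23}$$

Each $\chi_{b_j}'$ is $(1/4)$-Lipschitz, and the difference operator has norm at most $2$. So $f$ is convex with a $1$-Lipschitz gradient, and $0\in S$. Let $f_j$ be the sum of the first $j$ terms, with $f_0=0$. Then $\nabla f_j\to\nabla f$ uniformly.

(1°) *Assertion* (i) *holds for every choice of $\{b_j\}$.* By Theorems 4.1 and 6.1, it suffices to treat $x_{n+1}=Tx_n$ with $T:=I-\nabla f$. The mapping $T$ is nonexpansive by (9). Hence the initial guesses with Cauchy orbits form a closed set, and we may assume that $x_0(j)=0$ for all $j\ge J$, for some $J$.

For $x\in\ell^2$, put $d_j:=x(j)-x(j+1)$, $g_j:=\chi'_{b_j}(d_j)\ge0$ and $g_0:=0$. Then $(Tx)(j)=x(j)-g_j+g_{j-1}$, so

$$(Tx)(j)-(Tx)(j+1)=d_j-2g_j+g_{j-1}+g_{j+1}.$$

This is nonnegative whenever $d_j\ge0$. By induction, each $x_n$ is finitely supported, has the same sum of coordinates as $x_0$, and satisfies $x_n(J)\ge x_n(J+1)\ge\dots\ge0$. Since $\|x_n\|\le\|x_0\|$, the sums $\sum_{j\ge J}x_n(j)$ are bounded by a constant $M$. Therefore

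$$0\le x_n(J+k-1)\le M/k,\qquad k\ge1,\ n\ge0.$$

The orbit is thus relatively compact. It converges weakly [2, Theorem 4.1], and hence in norm.

(2°) *The induction for* (ii). Take $x_0(1)=1$ and $x_0(i)=-2^{-i}$ for $i\ge2$. Let $W_j$ be the set of all $w\in\ell^2$ such that

$$w(1)<\dots<w(j-1)<-2^{-j-1},\qquad w(j)>\tfrac12,\qquad w(i)=-2^{-i}\quad(i>j).$$

The first condition is void for $j=1$. We choose $b_1,b_2,\dots$ so that the following holds for each $j$.

$(\mathrm A_j)$ When (5) is applied to $f_{j-1}$ from $x_0$, the sequences $\{x_n\}$ and $\{z_n\}$ converge in norm to a common point of $W_j$.

Statement $(\mathrm A_1)$ is true because $x_0\in W_1$. Assume $(\mathrm A_j)$, with limit $w$. We claim that $(\mathrm A_{j+1})$ holds for all sufficiently small $b=b_j$.

Put $\nu:=e_j-e_{j+1}$. The isometry $Rx:=x-\langle\nu,x\rangle\nu$ interchanges coordinates $j$ and $j+1$, and $Rw\in W_{j+1}$. The function $f_{j-1}$ vanishes on the open convex set

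$$\Omega:=\{x:\ x(1)<\dots<x(j)\},$$

which contains $w$ and $Rw$. Choose $\eta\in\,]0,1/8]$ so that the open balls $B(w,\eta)$ and $B(Rw,2\eta)$ lie in $\Omega$, and so that the strict inequalities defining $W_{j+1}$ hold on the second ball.

Fix $N$ such that $x_N,z_N\in B(w,\eta)$ for the objective $f_{j-1}$. By continuity, the same is true for $f_j$ when $b$ is small. From this state of the $f_j$-iteration, continue (5) with the single term $\chi_b(\langle\nu,\cdot\rangle)$ as objective:

$$z_{n+1}=z_n-\gamma t_n\chi_b'(\langle\nu,y_n\rangle)\nu,\qquad x_{n+1}=\Big(1-\frac1{t_n}\Big)x_n+\frac{z_{n+1}}{t_n},\qquad n\ge N. \tag{24}$$

We show in (4°) that this auxiliary iteration is the actual one.

(3°) *The iteration (24) nearly reflects $z_N$.* Let $X_n,Y_n,Z_n$ be the inner products of $x_n,y_n,z_n$ with $\nu$. Then $X_N$ and $Z_N$ are at least $1/4$ and are bounded independently of $b$. Define

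$$\pi_n:=\prod_{k=N}^{n-1}\Big(1-\frac1{t_k}\Big),\qquad s_n:=2\gamma\sum_{k=N}^{n-1}t_k,\qquad \sigma_N:=0,\qquad \sigma_{n+1}:=\Big(1-\frac1{t_n}\Big)\sigma_n+\frac{s_{n+1}}{t_n}.$$

These sequences do not depend on $b$. From $t_n/n\to1/2$ we get $\pi_n\to0$ and $s_n\sim2\gamma t_n^2$. The differences $D_n:=\sigma_n-s_n/2$ satisfy

$$D_{n+1}=\Big(1-\frac1{t_n}\Big)D_n+\frac{s_{n+1}-s_n/2}{t_n}-\gamma t_n=\Big(1-\frac1{t_n}\Big)D_n+o(n).$$

Hence $D_n=o(n^2)$, that is, $\sigma_n\sim s_n/2$.

Let $m$ be the first index $n\ge N$ with $Y_n<b^3$. Before that index the slope in (24) equals $b^4$. So, for $N\le n\le m$,

$$\begin{aligned}
Z_n&=Z_N-b^4s_n,\\
X_n&=Z_N+\pi_n(X_N-Z_N)-b^4\sigma_n,\\
Y_n&=Z_N+\pi_{n+1}(X_N-Z_N)-b^4(\sigma_{n+1}-2\gamma).
\end{aligned}$$

The last formula shows that $m$ is finite and that $m\to\infty$ as $b\to0$. The inequalities $Y_m<b^3\le Y_{m-1}$ then give $b^4s_m=2Z_N+o(1)$ as $b\to0$. In particular, $t_m$ and $t_{m+1}$ are $O(b^{-2})$. Since $|Z_{m+1}-Z_m|\le2\gamma t_mb^4$, it follows that

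$$Z_{m+1}=-Z_N+o(1),\qquad\text{that is,}\qquad \|z_{m+1}-Rz_N\|\to0\quad(b\to0). \tag{25}$$

Moreover, $X_{m+1}\le Y_m<b^3$. For small $b$ we therefore have

$$Y_{m+1}\le b^3-\frac1{8t_{m+1}}<0.$$

If $Y_n<0$ and $Z_n<0$, then $z_{n+1}=z_n$, $X_{n+1}=Y_n$ and $Y_{n+1}<0$. Hence $z_n=z_{m+1}$ for all $n>m$, and $x_n\to z_{m+1}$ by (24).

(4°) *End of the induction step.* By (25), $z_{m+1}\in B(Rw,2\eta)$ for small $b$. For $n\ge N$, the points $z_n$ lie on the segment $[z_N,z_{m+1}]$. So $x_n$ and $y_n$ lie in the convex hull of $x_N$, $z_N$ and $z_{m+1}$, which is contained in $\Omega$. Thus $\nabla f_{j-1}(y_n)=0$, and (24) is the iteration (5) for $f_j$. Coordinates beyond $j+1$ have never changed, so $z_{m+1}\in W_{j+1}$. This proves the claim.

(5°) *Passage to the limit.* Once $(\mathrm A_j)$ is known, pick an index $n_j$ such that $x_{n_j}(j)>1/2$ for the objective $f_{j-1}$. Then take $b_j$ so small that $(\mathrm A_{j+1})$ holds and the finitely many inequalities $x_{n_i}(i)>1/2$, $i\le j$, remain true for $f_j$.

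For fixed $n$, the $n$th iterate for $f_j$ tends to the $n$th iterate for $f$ as $j\to\infty$. Hence the orbit for $f$ satisfies $x_{n_j}(j)\ge1/2$ for every $j$. It is therefore not relatively compact in $\ell^2$, and it does not converge in norm. □

*Remark 6.1* In Theorems 5.1(ii) and 6.2, one can make $1$ the least Lipschitz constant of $\nabla f$. It suffices to add a new real variable $s$, started at $0$, and the term $s^2/2$.

## 7 Conclusions

Whether the GPA converges in norm from every initial guess is decided by the gradient flow of the problem. If it does not, no stepsizes, relaxation or momentum within (4) and (6) can repair it, and a change of algorithm such as those in [2, Sects. 5 and 6] is needed. If it does, all those parameters preserve the property. From a single initial guess, the successful constant stepsizes form a relatively closed subset of $]0,2/L[$, and they obey no other general restriction.

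The classical FISTA falls outside this equivalence, since it can fail to converge in norm on a problem for which the GPA is strongly convergent. We have not decided the converse question, namely whether the classical FISTA can be strongly convergent on a problem for which the GPA is not.
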